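\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmpl}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Morgan's problem for identical copies of a system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that several identical copies of a linear system may be decouplable by a common static state feedback although a single copy is not. For a controllable right invertible system, some number of copies is decouplable if and only if a finite system of linear inequalities, derived from one copy, has a nonzero solution. For rational data the set of all such numbers is computable. This set is closed under addition and is subject to no other restriction: every additively closed set of positive integers occurs for some system, and the decoupled copies of that system can be made internally stable.
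\end{abstract}

\section{Introduction}

Morgan's problem asks for a static state feedback and an input transformation which make the transfer matrix of a linear system diagonal and nonsingular. For square systems it is settled by a rank test \cite{FW}. When there are more inputs than outputs, some inputs may be given up and the integrators behind them used to delay the others. This mechanism was studied in \cite{DLM}, \cite{HL}, and general solvability conditions were given by Ku\v{c}era \cite{Ku}; see also \cite{Xi}. Vafiadis \cite{Va} recast the problem as a finite search. The controllability indices (CI) attainable by singular state feedback (SSF) are listed according to \cite{HM}, the square systems with given CI are parametrised by a block Toeplitz basis matrix, and a rank test is applied to each family. All these works deal with one given system.

The question studied here is the following. If a system $\Sigma$ cannot be decoupled, can $k$ copies of it be decoupled by a common static controller, and for which $k$? Every copy has the same needs and the same resources, so no gain might be expected. The approach of \cite{Va} gives a reason for doubt. An attainable list of CI for several copies need not split into attainable lists for the single copies, because the copies can lend integrators to each other. The existing criteria can be applied for each fixed $k$, but they do not say which $k$ to try or when to stop. We know of no earlier treatment of the question.

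Two results are obtained on the set $\K(\Sigma)$ of successful values of $k$. Theorem \ref{main} attaches to every controllable right invertible system a polyhedral cone, which is nonzero exactly when $\K(\Sigma)$ is nonempty. Its integer points give $\K(\Sigma)$ up to finitely many exceptions. For rational data, one finite computation then decides Morgan's problem for all $k$. The proof rests on the observation that taking copies turns the scalar parameters of the basis matrix into matrices, so that the theory of noncommutative rank \cite{DM}, \cite{IQS} applies. The main work is to bound the CI and the relative degrees that must be examined, independently of $k$. Theorem \ref{univ} shows that the sets $\K(\Sigma)$ are precisely the additively closed sets of positive integers. For instance, there is a system for which $k$ copies are decouplable exactly when $k$ is even, and another for which they are decouplable exactly when $k\neq1,2,4,7$.

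Section \ref{S2} states the problem and collects the results to be quoted. Section \ref{S3} puts the test of \cite{Va} in a form suited to copies and gives a first example. The cone is derived in Section \ref{S4}. Section \ref{S5} constructs a system with prescribed $\K(\Sigma)$ and locates its closed loop poles.

\section{Problem statement and background results}
\label{S2}

Let $\Sigma=(A,B,C)$ be the real system
\[
\dot x=Ax+Bu,\qquad y=Cx
\]
with $n$ states, $\ell$ inputs and $m\geq1$ outputs. Throughout, $\Sigma$ is controllable and right invertible, and $B$ is monic, i.e.\ of full column rank. The system is {\it decouplable} if $C(sI-A-BF)^{-1}BG$ is diagonal and nonsingular for some $F\in\R^{\ell\times n}$, $G\in\R^{\ell\times m}$. Put
\[
k\Sigma=(I_k\otimes A,\ I_k\otimes B,\ I_k\otimes C),\qquad
\K(\Sigma)=\{k\geq1:\ k\Sigma\mbox{ is decouplable}\}.
\]
The feedback may couple the copies, and each of the $km$ outputs must be controlled by its own input. The problem is to determine $\K(\Sigma)$.

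Block diagonal feedback shows that $\K(\Sigma)$ is closed under addition. A set of positive integers with this property, possibly empty, will be called a {\it semigroup}. A nonempty semigroup is finitely generated and contains all large multiples of its greatest common divisor (gcd).

We use the Brunovsk\'y form and two other standard facts \cite{Ka}. Regular feedback multiplies the transfer matrix on the right by a biproper matrix. By the Kronecker form, the polynomial right null vectors of a pencil with $n$ columns have a module basis of degrees less than $n$, which is also a basis of the rational null space. The following two theorems are also needed.

\begin{thm}
\label{fw}
{\rm\cite{FW}.} Let a square system have transfer matrix $H(s)$. If $\diag(s^{d_i})H(s)$ is biproper for some positive integers $d_i$, then a regular static state feedback gives the transfer matrix $\diag(s^{-d_i})$. \hfill$\Box$
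\end{thm}

\begin{thm}
\label{nc}
{\rm\cite{IQS}, \cite{DM}.} Let $\mathcal Q$ be a linear space of real $p\times q$ matrices. Suppose that $\dim\mathcal QV\geq\dim V$ for every subspace $V\subset\R^q$, where $\mathcal QV=\sum_{Q\in\mathcal Q}QV$. Then $\mathcal Q\otimes\R^{\rho\times\rho}$ contains a monic matrix for every $\rho\geq p$. \hfill$\Box$
\end{thm}

For $p=q\geq2$, \cite[Theorem 1.5]{IQS} provides one suitable $\rho$, and \cite[Theorem 1.8]{DM} then provides all $\rho\geq p-1$. The case $p=1$ is trivial. The case $q<p$ follows by appending $p-q$ unrestricted columns, which preserves the hypothesis.

\section{Singular state feedback on several copies}
\label{S3}

Let $B^\perp$ be a left annihilator of $B$ of maximal rank, and let $\X\subset\R[s]^n$ be the module of null vectors of the input--state pencil $B^\perp(sI-A)$. For a vector $d=(d_1,\ldots,d_m)$ of positive integers, called {\it orders}, and for $y\in\R[s]^m$, put $\deg_dy=\max_i(\deg y_i+d_i)$, where $\deg0=-\infty$. Define
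\[
\X_\tau(d)=\{x\in\X:\ \deg x<\tau,\ \deg_dCx\leq\tau\},\qquad\tau\geq1.
\]
For $x=\sum_hx_hs^h\in\X_\tau(d)$ write
\[
[x]_\tau=[x_0,\ldots,x_{\tau-1}]\in\R^{n\times\tau},\qquad
\lambda^d_\tau(x)=\lim_{s\to\infty}\diag(s^{d_i-\tau})Cx(s)\in\R^m,
\]
and let $\nu_\tau(d)$ be the dimension of $\lambda^d_\tau(\X_\tau(d))$. These image spaces increase with $\tau$, since $\lambda^d_{\tau+1}(sx)=\lambda^d_\tau(x)$.

Suppose that $(F,G)$ decouples $\Sigma$, and let $d_i$ be the relative degrees of the diagonal entries. The matrix $BG$ is monic, so a further regular feedback brings the reachable part of the closed loop to $m$ chains of integrators, of lengths $\tau_1,\ldots,\tau_m$. The transfer function from the $j$-th input to the state is then $s^{-\tau_j}x_j(s)$, where $x_j\in\X$ and the columns of $[x_j]_{\tau_j}$ are the basis vectors of the $j$-th chain. The new transfer matrix is $\diag(s^{-d_i})$ times a biproper matrix. Hence $x_j\in\X_{\tau_j}(d)$, the matrix $Q$ with blocks $[x_j]_{\tau_j}$ is monic, and the matrix $N$ with columns $\lambda^d_{\tau_j}(x_j)$ is nonsingular.

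Conversely, let such vectors $x_j$ be given. Write $(sI-A)x_j=Bu_j$, where $\deg u_j\leq\tau_j$. Since $Q$ is monic, there is an $F$ sending the coefficient of $s^h$ in $x_j$ to that in $u_j$, for all $j$ and $h<\tau_j$. Let $Ge_j$ be the coefficient of $s^{\tau_j}$ in $u_j$. Then
\begin{equation}
\label{chain}
(sI-A-BF)x_j(s)=s^{\tau_j}BGe_j .
\end{equation}
The closed loop transfer matrix $H$ therefore satisfies $\diag(s^{d_i})H(s)\to N$, and Theorem \ref{fw} completes the decoupling.

Now apply this equivalence to $k\Sigma$. Each copy $a=1,\ldots,k$ has its own vector of orders $d^a$, and there are $km$ lengths $\tau_j$. The two matrices take the block form
\begin{equation}
\label{QN}
Q=\bigl([x_{aj}]_{\tau_j}\bigr)_{a,j},\qquad
N=\bigl(\lambda^{d^a}_{\tau_j}(x_{aj})\bigr)_{a,j},\qquad x_{aj}\in\X_{\tau_j}(d^a).
\end{equation}
Both rank conditions are Zariski open on the linear space of the $x_{aj}$. So they can be met together whenever each can be met separately. The columns of $N$ range independently over nested subspaces. Choosing them in order of increasing $\tau_j$, we see that $N$ can be made nonsingular if and only if
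\begin{equation}
\label{condN}
\#\{j:\tau_j\leq t\}\leq\sum_{a=1}^k\nu_t(d^a)\qquad\mbox{for all }t\geq1.
\end{equation}
This proves the following.

\begin{thm}
\label{test}
The system $k\Sigma$ is decouplable if and only if, for some lists $d^1,\ldots,d^k$ and $\tau_1,\ldots,\tau_{km}$, the matrices (\ref{QN}) can be chosen with $Q$ monic and $N$ nonsingular. For given lists, this is possible if and only if (\ref{condN}) holds and some $Q$ of the form (\ref{QN}) is monic. \hfill$\Box$
\end{thm}

\begin{rem}
\label{finite}
{\rm The matrices $Q$ and $N$ are the matrices $Q_B$ and $N_\alpha$ of \cite{Va}, and Theorem \ref{test} is the test of that paper with the orders fixed in advance. For given $k$ the search is finite: $\sum\tau_j\leq kn$, and a nonzero entry of $N$ requires the length of its column to be at least the order of its row.} \hfill$\Box$
\end{rem}

Two elementary blocks will be used in the constructions. The block $\mathsf I(p)$ is a chain of $p$ integrators with no output. The state next to the input of a chain is called its {\it tail} and the state at the other end its {\it head}. On such a chain a vector of $\X$ has the form $f(s)[1,s,\ldots,s^{p-1}]^T$, with head $f$ and tail $s^{p-1}f$. If the vector has degree less than $\tau$, then $\deg f\leq\tau-p$. In particular it vanishes on every chain longer than $\tau$.

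The block $\mathsf D(p)$, $p\geq2$, consists of two chains of lengths $1$ and $p$, with outputs
\[
y_1=s^{-1}u_1,\qquad y_2=s^{-1}u_1+s^{-p}u_2 .
\]
If $u_1$ is driven by the head of a chain of length $e\geq p-1$, the block satisfies Theorem \ref{fw} with orders $(e+1,p)$. In the other direction, for any direct sum containing the block,
\begin{equation}
\label{Dp}
N\mbox{ nonsingular}\ \Longrightarrow\ \mbox{both outputs of }\mathsf D(p)\mbox{ have order at least }p.
\end{equation}
Indeed, $\deg(y_2-y_1)\leq\tau-p$ in a column of length $\tau$. If the smaller order were $\delta<p$, then $s^{\delta-\tau}y_1$ and $s^{\delta-\tau}y_2$ would have the same limit in every column. For equal orders the two rows of $N$ would coincide. For unequal orders the row of smaller order would vanish.

\begin{exmpl}
\label{ex1}
{\rm The system
\[
\Sigma=\mathsf D(3)\oplus\mathsf D(19)\oplus\mathsf I(1)\oplus\mathsf I(6)\oplus\mathsf I(6)\oplus\mathsf I(9)
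\]
has $46$ states, $8$ inputs and $4$ outputs. Suppose that it is decouplable, and number the columns so that the diagonal of $N$ has no zero. By (\ref{Dp}), $\tau_1,\tau_2\geq3$ and $\tau_3,\tau_4\geq19$. The chains of length at most $5$ contain only $5$ states, so $\tau_1$ and $\tau_2$ cannot both be at most $5$. Thus $\sum\tau_j\geq3+6+19+19=47$, which contradicts the fact that $Q$ is monic.

In $2\Sigma$, connect the eight blocks $\mathsf I$ in series to form chains of lengths
\[
1+1,\qquad 6,\qquad 6+6+6,\qquad 9+9 .
\]
Let the first two drive the blocks $\mathsf D(3)$, and the last two the blocks $\mathsf D(19)$. Theorem \ref{fw} applies. Hence $2\Sigma$ is decouplable and $\Sigma$ is not.} \hfill$\Box$
\end{exmpl}

\section{The solution of the problem}
\label{S4}

In this section the rank condition on $Q$ is replaced by linear inequalities. The orders and the lengths are then bounded in terms of $n$ alone.

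\medskip\noindent{\bf Step 1: the inequalities.}
For a family $U=(U_\tau)_{\tau\geq1}$ of subspaces $U_\tau\subset\R^\tau$ define
\[
W(d,U)=\mbox{span}\{[x]_\tau u:\ \tau\geq1,\ x\in\X_\tau(d),\ u\in U_\tau\}\subset\R^n .
\]
The matrix $Q$ maps $\bigoplus_jU_{\tau_j}$ into $\bigoplus_aW(d^a,U)$. If it is monic, then
\begin{equation}
\label{condQ}
\sum_{j=1}^{km}\dim U_{\tau_j}\leq\sum_{a=1}^k\dim W(d^a,U)\qquad\mbox{for all }U.
\end{equation}
Lists $(d^a)$, $(\tau_j)$ satisfying (\ref{condN}) and (\ref{condQ}) will be called {\it feasible for $k$}. By Theorem \ref{test}, they exist for every $k\in\K(\Sigma)$.

Conversely, let feasible lists be given, and let $\mathcal Q$ be the linear space of all matrices $Q$ in (\ref{QN}). For a subspace $V\subset\bigoplus_j\R^{\tau_j}$, let $V_j$ be its $j$-th projection and put $U_\tau=\sum_{j:\tau_j=\tau}V_j$. Each block of $Q$ may be chosen with all the others zero, so $\mathcal QV=\bigoplus_aW(d^a,U)$. By (\ref{condQ}),
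\[
\dim V\leq\sum_j\dim V_j\leq\sum_j\dim U_{\tau_j}\leq\dim\mathcal QV .
\]
Theorem \ref{nc} gives a monic matrix in $\mathcal Q\otimes\R^{\rho\times\rho}$ for every $\rho\geq kn$. Up to a permutation of rows and columns, this space consists of the matrices $Q$ for the lists in which every $d^a$ and every $\tau_j$ is repeated $\rho$ times. These lists still satisfy (\ref{condN}). Therefore
\begin{equation}
\label{blow}
\mbox{feasible lists exist for }k\ \Longrightarrow\ \rho k\in\K(\Sigma)\mbox{ for all }\rho\geq kn .
\end{equation}

\medskip\noindent{\bf Step 2: the orders may be taken at most $n$.}
Let $d$ be one of the $d^a$ in feasible lists, and put $d'_i=\min(d_i,n)$. Since $\X_\tau(d)\subset\X_\tau(d')$, replacing $d$ by $d'$ preserves (\ref{condQ}). We show that
\begin{equation}
\label{nu}
\nu_t(d')\geq\nu_t(d)\ \mbox{ for all }t,\qquad\nu_t(d')=m\ \mbox{ for }t\geq2n,
\end{equation}
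so that (\ref{condN}) is preserved as well. For $t<n$, an order $d_i\geq n$ simply forces the $i$-th output to vanish. Hence $\nu_t(d')=\nu_t(d)$ in that range. The range $t\geq n$ is treated in three parts.

(a) {\it For large $t$, $\nu_t(d')=m$.} Fix $i$, and append to $B^\perp(sI-A)$ all rows of $C$ except the $i$-th. By right invertibility, the $i$-th row of $C$ does not vanish on the null space of this pencil. So some basis vector $w_i$ of that null space satisfies
\[
w_i\in\X,\qquad\deg w_i<n,\qquad Cw_i=\varphi_ie_i,\quad\varphi_i\neq0 .
\]
If $d_i>n$ and $t\geq2n$, then $s^{t-n-\deg\varphi_i}w_i$ lies in $\X_t(d')$, and $\lambda^{d'}_t$ maps it to a nonzero multiple of $e_i$. On $\X_t(d)$, the maps $\lambda^{d'}_t$ and $\lambda^d_t$ agree in all coordinates with $d_i\leq n$. Since (\ref{condN}) forces $\nu_t(d)=m$ for large $t$, the claim follows.

(b) {\it If $t\geq n$, $y\in C\X$ and $\deg_{d'}y\leq t$, then $y\in C\X_t(d')$.} By (a), there is a matrix $X(s)$ with $m$ columns in some $\X_{t_0}(d')$ such that $\Gamma=\diag(s^{d'_i-t_0})CX$ is biproper. The rational vector
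\[
z=s^{-t_0}X\,\Gamma^{-1}\diag(s^{d'_i})\,y
\]
satisfies $B^\perp(sI-A)z=0$, $Cz=y$ and $z=O(s^{t-1})$ at infinity. Let $y=C\bar x$ with $\bar x\in\X$. Let $Z(s)$ be a polynomial basis, of degrees less than $n$, of the common null space of $B^\perp(sI-A)$ and $C$. Then $\bar x-z=Z(v_++v_-)$, with $v_+$ polynomial and $v_-$ strictly proper. The vector $\bar x-Zv_+=z+Zv_-$ belongs to $\X$, has output $y$ and has degree less than $t$.

(c) {\it If $t\geq n$ and $C\X$ contains $r$ vectors with $\deg_{d'}\leq t$ which are independent over $\R(s)$, then $\nu_t(d')\geq r$.} Choose such vectors $y^1,\ldots,y^r$ so that the sum of the numbers $t_j=\deg_{d'}y^j$ is least. Their leading vectors $\lim\diag(s^{d'_i-t_j})y^j$ are independent, since otherwise the usual column reduction step would lower one $t_j$. Now apply (b) to the vectors $s^{t-t_j}y^j$.

Vectors of $\X_t(d)$ with independent images under $\lambda^d_t$ have outputs which are independent over $\R(s)$ and satisfy $\deg_{d'}\leq t$. So (c) gives the first part of (\ref{nu}). Applied to $\varphi_1e_1,\ldots,\varphi_me_m$, it gives the second.

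\medskip\noindent{\bf Step 3: the lengths may be taken at most $4n$.}
Take feasible lists in which all orders are at most $n$, and put $\tau'_j=\min(\tau_j,4n)$. Condition (\ref{condN}) is unchanged for $t<4n$, and it holds for $t\geq4n$ by (\ref{nu}). To verify (\ref{condQ}), note first that for each $d=d^a$
\begin{equation}
\label{gen}
\X_\tau(d)=\sum_{h=0}^{\tau-2n}s^h\X_{2n}(d),\qquad\tau\geq2n .
\end{equation}
The inclusion $\supset$ is clear. For the other, let $S(s)$ be a basis of $\X$ of degrees less than $n$, and let $x=Sv\in\X_\tau(d)$ with $\tau>2n$. Then $x=Sv(0)+sx'$ with $x'\in\X$. Here $Sv(0)\in\X_{2n}(d)$, because the orders are at most $n$. Hence $x'\in\X_{\tau-1}(d)$, and induction gives (\ref{gen}).

Identify $\R^\tau$ with the dual of the space $\mathcal P_\tau$ of polynomials of degree less than $\tau$. Then $[x]_\tau u$ is obtained by applying $u$ to the entries of $x$. Given a family $U$, put
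\[
\mathcal J=\{f\in\mathcal P_{2n}:\ U_{4n}\mbox{ annihilates }s^hf\mbox{ for }0\leq h\leq2n\},\qquad
\mathcal J_\tau=\sum_{h=0}^{\tau-2n}s^h\mathcal J\subset\mathcal P_\tau .
\]
Define $\tilde U_\tau=U_\tau$ for $\tau<4n$, and let $\tilde U_\tau$ be the annihilator of $\mathcal J_\tau$ for $\tau\geq4n$. Clearly $\tilde U_{4n}\supset U_{4n}$. If a constant row vector $\xi$ annihilates $W(d,U)$, then $\xi\X_{2n}(d)\subset\mathcal J$. By (\ref{gen}) we get $\xi\X_\tau(d)\subset\mathcal J_\tau$ for $\tau\geq4n$, so $\xi$ annihilates $W(d,\tilde U)$. Thus $W(d,\tilde U)\subset W(d,U)$.

Next, $\dim\tilde U_\tau\geq\dim\tilde U_{4n}$ for $\tau\geq4n$. This is obvious if $\mathcal J=0$. Otherwise, homogenise the elements of $\mathcal J$ to binary forms of degree $2n-1$, and let their gcd $\psi$ have degree $e$. The quotients by $\psi$ form a space of forms of degree $r=2n-1-e$ without common factor, and this space contains two coprime forms. By the nonsingularity of the Sylvester matrix, the ideal of these two contains every form of degree at least $2r-1$. So for $\tau\geq4n$ the space $\mathcal J_\tau$ corresponds to all multiples of $\psi$ of degree $\tau-1$, and $\dim\tilde U_\tau=e$ does not depend on $\tau$.

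Applying (\ref{condQ}) for the original lists to $\tilde U$, we obtain
\[
\sum_j\dim U_{\tau'_j}\leq\sum_j\dim\tilde U_{\tau_j}\leq\sum_a\dim W(d^a,\tilde U)\leq\sum_a\dim W(d^a,U).
\]
Hence the shortened lists are feasible for the same $k$.

\medskip\noindent{\bf Step 4: the cone.}
For $d\in\{1,\ldots,n\}^m$ let $\alpha_d$ count the copies with orders $d$. For $1\leq\tau\leq4n$ let $\beta_\tau$ count the columns of length $\tau$. Feasibility of such bounded lists reads
\begin{equation}
\label{cone}
\begin{aligned}
&\alpha_d\geq0,\qquad\beta_\tau\geq0,\qquad\sum_\tau\beta_\tau=m\sum_d\alpha_d,\\
&\sum_{\tau\leq t}\beta_\tau\leq\sum_d\alpha_d\,\nu_t(d),\qquad t=1,\ldots,4n,\\
&\sum_\tau\beta_\tau\dim U_\tau\leq\sum_d\alpha_d\dim W(d,U)\qquad\mbox{for all $U$ with $U_\tau=0$ for $\tau>4n$}.
\end{aligned}
\end{equation}
All coefficients are integers between $0$ and $4n$, so only finitely many of these inequalities are distinct. They define a rational polyhedral cone $\mathcal C(\Sigma)$ which does not depend on $k$. Let $\K^*(\Sigma)$ be the set of values of $\sum_d\alpha_d$ at its nonzero integer points. By Steps 2 and 3, this is the set of all $k$ for which feasible lists exist. In particular it contains $\K(\Sigma)$.

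If $k\in\K^*(\Sigma)$, then by (\ref{blow}) both $nk^2$ and $nk^2+k$ lie in $\K(\Sigma)$. So the two semigroups are either both empty or have the same gcd, and they differ by a finite set.

Suppose now that $A,B,C$ are rational. The existence of a family $U$ with prescribed values of all $\dim U_\tau$ and $\dim W(d,U)$ is a first order statement over $\R$ with rational coefficients, and is therefore decidable \cite{BPR}. A finite set generating the integer points of $\mathcal C(\Sigma)$ under addition, a Hilbert basis, is computable \cite{Sch}. This justifies the following procedure.

\bigskip\noindent{\bf Procedure for $\K(\Sigma)$}
\par\vspace{-2mm}\noindent\rule{\textwidth}{0.5pt}

{\bf Input:} rational matrices $(A,B,C)$

-- List the inequalities (\ref{cone}). {\bf If} $\mathcal C(\Sigma)=\{0\}$, {\bf return} the empty set.

-- Find the values $k_1,\ldots,k_h$ of $\sum\alpha_d$ on a Hilbert basis, and their gcd $\gamma$.

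-- Find $k_0$ such that every multiple of $\gamma$ above $k_0$ is a sum of numbers $nk_i^2$ and $nk_i^2+k_i$.

-- Test each $k\leq k_0$ by Theorem \ref{test} and Remark \ref{finite}.

-- {\bf Return} the successful $k\leq k_0$, together with all multiples of $\gamma$ above $k_0$.
\par\vspace{-2mm}\noindent\rule{\textwidth}{0.5pt}

\medskip\noindent The four steps establish the first main result.

\begin{thm}
\label{main}
Let $\Sigma$ be controllable and right invertible, with $B$ monic.
\begin{enumerate}
\item Some number of copies of $\Sigma$ is decouplable if and only if (\ref{cone}) has a nonzero real solution.
\item $\K(\Sigma)\subset\K^*(\Sigma)$ and the difference is finite. If $k\in\K^*(\Sigma)$, then $\rho k\in\K(\Sigma)$ for all $\rho\geq kn$.
\item For rational $A,B,C$ the Procedure terminates and returns $\K(\Sigma)$. \hfill$\Box$
\end{enumerate}
\end{thm}

\section{Attainable semigroups and closed loop poles}
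\label{S5}

In this section a system with $\K(\Sigma)=\mathcal S$ is constructed for an arbitrary semigroup $\mathcal S$. For the empty semigroup take $\mathsf D(2)$. By (\ref{Dp}), decoupling $k$ copies would require $\sum\tau_j\geq4k$, while there are only $3k$ states.

Now let $\mathcal S$ be generated by $g_1,\ldots,g_q$. Repeating a generator if necessary, assume $q\geq2$. Let $g$ be the largest generator, let $\gamma$ be the gcd, and put $g_0=0$. Choose $M\in\mathcal S$ so large that $M>9g+2$ and every multiple of $\gamma$ above $M/g$ lies in $\mathcal S$. Put $\mu=M+1$ and $p_r=M+g_r$ for $r=0,\ldots,q$. Then, for $k\geq1$,
\begin{equation}
\label{arith}
k\in\mathcal S\iff k\mu=\sum_{r=0}^qz_rp_r\ \mbox{ for some integers }0\leq z_r\leq k .
\end{equation}
Indeed, if $k=\sum_{r\geq1}z_rg_r$, take $z_0=k-\sum_{r\geq1}z_r$. Conversely, with $\zeta=\sum_{r\geq0}z_r$ the equation in (\ref{arith}) reads
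\[
k=(\zeta-k)M+\sum_rz_rg_r .
\]
If $\zeta\geq k$, this shows that $k\in\mathcal S$. If $\zeta<k$, it gives $gk>\sum z_rg_r>M$. Since $\gamma$ divides $k$, again $k\in\mathcal S$.

One more block is needed. Let $\mathsf E(p)$ consist of a {\it short} chain of length $2p$ and a {\it long} chain of length $3p$. Its only output is the head of the short chain plus the tail of the long one:
\[
y=s^{-2p}u_1+s^{-1}u_2 .
\]
Either chain can control this output, and the other can then be lent. Put
\[
P=\sum_{r=0}^qp_r,\qquad R=5M-1,\qquad T_1=2\mu+2g+1,\qquad T_2=3(P-\mu)+R+1,
\]
and define
\begin{equation}
\label{plant}
\Sigma_{\mathcal S}=\mathsf E(p_0)\oplus\cdots\oplus\mathsf E(p_q)\oplus\mathsf D(T_1)\oplus\mathsf D(T_2)\oplus\mathsf I(2g)\oplus\mathsf I(R).
\end{equation}
This system is controllable and right invertible. It has $q+5$ outputs, and its dimension is
\begin{equation}
\label{dim}
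n=5P+T_1+T_2+2+2g+R=2P+\mu+2T_1+2T_2 .
\end{equation}

\medskip\noindent{\bf Necessity of $k\in\mathcal S$.}
Let $k\Sigma_{\mathcal S}$ be decouplable, and take $Q$ and $N$ from Theorem \ref{test}. Number the columns so that the diagonal of $N$ has no zero. Each output $i$ then has its own column, whose length $\tau_i$ is at least the order of that output.

A block $\mathsf E(p)$ in one of the copies is said to be of {\it type I} if its output has order at least $2p$, and of {\it type II} otherwise. In a column of length $\tau$, let $f_1$ and $f_2$ be the heads of its short and long chain. Then
\[
y=f_1+s^{3p-1}f_2,\qquad\deg f_1\leq\tau-2p .
\]
For type I we also have $\deg y\leq\tau-2p$, so $f_2\neq0$ requires $\tau\geq5p-1\geq R$. For type II, the block's own column has $y\neq0$ and $\deg y>\tau-2p$. In that column $f_2\neq0$, and so $\tau\geq3p$.

Together with (\ref{Dp}) this gives $\tau_i\geq\theta_i$, where $\theta_i$ equals $2p$ for type I, $3p$ for type II, and $T_1$ or $T_2$ for the outputs of $\mathsf D(T_1)$ or $\mathsf D(T_2)$. Let $z_r$ be the number of copies in which $\mathsf E(p_r)$ is of type II, and put $Y=\sum z_rp_r$. Then
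\[
\sum_i\theta_i=2kP+Y+2kT_1+2kT_2 .
\]
Since $\sum\tau_i\leq kn$, equation (\ref{dim}) yields
\begin{equation}
\label{budget}
0\leq\sum_i(\tau_i-\theta_i)\leq k\mu-Y .
\end{equation}

The columns of length less than $R$ vanish on the long chains of type I and on the blocks $\mathsf I(R)$. They also vanish on the blocks $\mathsf D(T_2)$, since both outputs of such a block have order above $R$ and must be zero in these columns. The remaining states number $2kP+3Y+k(T_1+1+2g)$. Let $J$ be the set of outputs outside the blocks $\mathsf D(T_2)$ for which $\tau_i\geq R$. As $Q$ is monic,
\[
2kP+Y+2kT_1-\sum_{i\in J}\theta_i\ \leq\sum_{\tau_i<R}\tau_i\ \leq\ 2kP+3Y+k(T_1+1+2g).
\]
By the definition of $T_1$, this gives
\begin{equation}
\label{cut}
\sum_{i\in J}\theta_i\geq2(k\mu-Y).
\end{equation}
For $i\in J$ we have $\theta_i\leq3(M+g)<2R/3$, because $M>9g+2$. Hence $\tau_i-\theta_i>\theta_i/2$. If $J$ were nonempty, (\ref{cut}) would give $\sum(\tau_i-\theta_i)>k\mu-Y$, contrary to (\ref{budget}). So $J$ is empty, and (\ref{budget}) and (\ref{cut}) force $Y=k\mu$. By (\ref{arith}), $k\in\mathcal S$.

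\medskip\noindent{\bf Regrouping of chains.}
The converse uses the following fact: chains of lengths at most $b$ and of total length $kb$ can be turned by SSF, up to a change of basis, into $k$ chains of length $b$. This is a special case of the condition of \cite{HM}, as stated in \cite[Theorem 3.2]{Va}. A short direct proof can be modelled on the wrap-around rule of \cite{Mc}.

Lay the chains end to end and cut the result into $k$ pieces, each with positions $0,\ldots,b-1$. Define $x_1,\ldots,x_k$ by their heads, all unspecified heads being zero. A chain lying inside piece $j$ and starting at position $h$ receives the head $s^h$ in $x_j$. A chain of length $\sigma$ shared by pieces $j$ and $j+1$ receives $s^{b-\sigma}$ in $x_j$ and $1$ in $x_{j+1}$.

The columns of the square matrix $Q=[\,[x_1]_b,\ldots,[x_k]_b]$ are indexed by the positions. The rows belonging to a chain are matched, by entries equal to $1$, with the positions which that chain occupies. A row has either one nonzero entry or two, and in the second case it links positions in adjacent pieces. Each position has at most one link to the next piece and at most one to the previous piece. So the bipartite graph of nonzero entries has no cycle, the matching is unique, and $\det Q=\pm1$. By (\ref{chain}), a suitable SSF gives $k$ chains of length $b$ in the basis $Q$.

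\medskip\noindent{\bf Sufficiency of $k\in\mathcal S$.}
Take $z_r$ from (\ref{arith}). Declare $z_r$ of the $k$ copies of $\mathsf E(p_r)$ to be of type II and the others of type I. Make the following static connections.

The short chains of type II and the $k$ blocks $\mathsf I(2g)$ have total length $2k\mu+2kg=k(T_1-1)$, and none is longer than $T_1-1$. Regroup them into $k$ chains of length $T_1-1$. Let their heads drive the first inputs of the blocks $\mathsf D(T_1)$.

The long chains of type I have total length $3k(P-\mu)$. None is longer than $3(P-\mu)$, since $P-p_r\geq2M\geq\mu$. Regroup them into $k$ chains of that length, and drive each by the head of one block $\mathsf I(R)$. Let the resulting chains, of length $T_2-1$, drive the first inputs of the blocks $\mathsf D(T_2)$.

The system so obtained is square. It is a union of chains in the new basis, so its state matrix is nilpotent. Its transfer matrix $H$ has the following rows.
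\begin{itemize}
\item A block $\mathsf D(T)$, $T=T_1,T_2$, has outputs $s^{-T}v$ and $s^{-T}(v+u_2)$, where $v$ is the input of the chain driving it.
\item An output of type II is $s^{-1}u_2$ plus the head of the lent short chain. That head depends only on the inputs $v$, with a transfer function which is $O(s^{-2p})$.
\item An output of type I is $s^{-2p}u_1$ plus the tail of the lent long chain. That tail depends only on the inputs $v$, through the blocks $\mathsf I(R)$. Its transfer function is $O(s^{-R-1})$, and $R\geq2p$.
\end{itemize}
Take the orders $d_i$ equal to $T$, $1$ and $2p$ respectively. Then $\diag(s^{d_i})H$ is proper and, in a suitable ordering, triangular with unit diagonal. By Theorem \ref{fw}, a regular feedback gives the transfer matrix $\diag(s^{-d_i})$. Thus $k\in\K(\Sigma_{\mathcal S})$.

\medskip\noindent{\bf Closed loop poles.}
For a square system, the product of the characteristic polynomial and the determinant of the transfer matrix is the determinant of the system matrix. Regular feedback changes it only by a nonzero constant factor. Here the transfer matrix has determinant $s^{-\sum d_i}$ both before and after the last feedback. Hence the final state matrix is also nilpotent.

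Replacing $A$ by $A-I$ in (\ref{plant}) substitutes $s+1$ for $s$ in every closed loop transfer matrix. The decoupling pairs remain the same, and all eigenvalues of the closed loop just constructed, including the fixed poles, move to $-1$. We have proved the second main result.

\begin{thm}
\label{univ}
A set $\mathcal S$ of positive integers equals $\K(\Sigma)$ for some controllable right invertible system $\Sigma$ if and only if it is closed under addition. The system can be chosen with entries in $\{0,1,-1\}$, and such that for every $k\in\mathcal S$ some decoupling feedback for $k\Sigma$ places all closed loop eigenvalues at $-1$. \hfill$\Box$
\end{thm}

\begin{rem}
{\rm The unobservable chains in (\ref{plant}) are not essential. A preliminary state feedback can make the system controllable from a single input and then place its poles in the left half plane, away from the zeros between that input and one output. The system becomes stable and minimal, and the closed loops attainable from $k$ copies are unchanged.} \hfill$\Box$
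\end{rem}

\begin{exmpl}
{\rm Let $\mathcal S$ be generated by $3$ and $5$. We may take $M=48$, which gives $\mu=49$ and
\[
\Sigma_{\mathcal S}=\mathsf E(48)\oplus\mathsf E(51)\oplus\mathsf E(53)\oplus\mathsf D(109)\oplus\mathsf D(549)\oplus\mathsf I(10)\oplus\mathsf I(239).
\]
This system has $12$ inputs and $7$ outputs. The identities $3\cdot49=2\cdot48+51$ and $5\cdot49=4\cdot48+53$ specify the blocks of type II for three and for five copies. One, two, four and seven copies cannot be decoupled, and every other number of copies can.} \hfill$\Box$
\end{exmpl}

\section{Conclusions}

Identical copies of a system can achieve by static feedback a decoupling which is impossible for each of them alone. For controllable right invertible systems, the existence of a suitable number of copies was reduced to a finite system of linear inequalities in the multiplicities of the orders and of the CI. For rational data this determines all suitable numbers, and these numbers can form any semigroup. The procedure is finite, but no claim of efficiency is made. Internal stability was obtained for the systems of Section \ref{S5} and is not part of the criterion of Section \ref{S4}. Example \ref{ex1} has four outputs; the least number of outputs for which copies can help is not determined here.

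\end{document}
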